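# Corrected Belief Propagation Never Oversmooths: Bayes Optimality at Unbounded Depth on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oversmoothing concerns what message passing does on a fixed graph as the number of layers grows. On sparse graphs, the existing optimality theorems take the limits in the opposite order: the depth is fixed first, so that every node sees a tree. In this paper we remove that restriction for the two-class contextual stochastic block model with constant average degree. We study belief propagation with its usual mean-field term, which is a nonlinear corrected graph convolution. For all positive edge rates and every positive feature signal, we prove that with high probability it is within $\varepsilon$ of the Bayes classifier simultaneously at all depths $t\ge t_0(\varepsilon)$. There is no upper bound on $t$, and the guarantee survives small adversarial errors in every layer. In particular, the limits of large graph and large depth commute. We also show that they need not commute when the correction is removed.

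## 1 Introduction

Node classification combines two kinds of evidence: the features of each node, and the graph that links the nodes. Graph neural networks combine them by repeatedly passing messages along edges. Each additional layer brings in more distant evidence, but deep networks often lose the signal altogether (Oono and Suzuki, 2020; Wu et al., 2023).

Wang, Baranwal and Fountoulakis (2024) showed that a rank-one correction prevents this for linear convolutions in the contextual stochastic block model (CSBM). Their error bound improves with depth and then stops changing. It requires average degree $\Omega(\log^2 n)$, and it does not reach the Bayes error. This leaves a basic question. *On a graph of constant average degree, can one fixed layer be repeated indefinitely and classify optimally at every large depth?*

We answer this question affirmatively. Let $d$ be the average degree, $\gamma$ the relative signal strength of the graph, and $\xi_i$ the evidence in the features of node $i$ (see Section 3). A *state* $H=(h,c)$ consists of a message $h_{i\to j}$ on each directed edge and a scalar $c$. With $f(h)=\operatorname{artanh}(\gamma\tanh h)$, one layer computes node scores $h_i'$ and a new state $F(H)=(h',c')$:
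$$
h_i'=\xi_i+\sum_{k\sim i}f(h_{k\to i})-c,\qquad h'_{i\to j}=h'_i-f(h_{j\to i}),\qquad c'=\frac{d\gamma}{n}\sum_i\tanh h_i'. \tag{1}
$$
This is the belief propagation (BP) algorithm of Decelle et al. (2011), with features and parallel updates. It has no damping and no stopping rule. The term $c$ subtracts a multiple of the all-ones vector, as a corrected convolution does.

At any fixed depth, $c$ vanishes as $n\to\infty$, so an analysis on trees cannot distinguish (1) from its uncorrected version. After about $\log n$ layers, every message depends on the whole graph, and a fluctuation of size $n^{-1/2}$ has had time to grow to constant size. Our task is to show that no fluctuation does so.

### 1.1 Our Contributions

- We prove that (1) approximates the posterior marginals and attains the Bayes error at all large depths simultaneously (Theorem 4.1). This holds for homophilous and heterophilous graphs, on both sides of the Kesten–Stigum threshold, and for arbitrarily weak features.
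- The same theorem permits any small initialization and small adversarial errors in every layer. These errors do not accumulate.
- We prove that, for a range of parameters, the uncorrected iteration leaves the optimal messages within $3\log n$ layers (Theorem 4.2).

To our knowledge, this is the first optimality theorem for BP on the constant-degree CSBM that covers all such parameters and places no upper limit on the number of iterations.

## 2 Literature review

The CSBM is due to Deshpande et al. (2018). Corrected convolutions are related to PairNorm (Zhao and Akoglu, 2020). They were analyzed by Wang et al. (2024) and, in normalized form, by Chen et al. (2026). For constant degree, Baranwal et al. (2023) and Baranwal (2026) study message passing on the limiting tree. The latter points out that its infinite-depth statements apply to finite graphs only by sending $n\to\infty$ first.

The closest work concerns BP with a fixed number of iterations. Partial optimality results were obtained by Mossel, Neeman and Sly (2016), Mossel and Xu (2016), and Abbe et al. (2021). Yu and Polyanskiy (2022) settled all parameters by proving that the distributional recursion has at most one nontrivial fixed point. Their theorem concerns messages that are exact log-likelihood ratios with conditionally independent inputs. Neither property is available at large depth. We use their theorem to identify the Bayes error and for one continuity step. The robust algorithm of Hopkins et al. (2026) also runs a constant number of BP rounds.

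Known guarantees for unboundedly many iterations use additional structure. Examples are Gibbs uniqueness (Tatikonda and Jordan, 2002) and ferromagnetic interactions with fields of one sign (Dembo and Montanari, 2010; Koehler, 2019). Korada and Urbanke (2008) posed the exchange of limits for iterative decoding and proved it in regimes where the error tends to zero. Here the limiting error is positive. For the dense $\mathbb Z_2$-synchronization model, local stability was studied by Celentano, Fan and Mei (2023) and Celentano (2022) using Gaussian methods.

The derivative of (1) is a weighted non-backtracking matrix with a low-rank correction. Sharp spectral results cover constant or independent weights (Bordenave, Lelarge and Massoulié, 2018; Stephan and Massoulié, 2020). Our weights depend on the graph, and Bordenave (2025) notes that a theory for general local operators on these graphs is missing. We avoid the need for one. Studying arbitrary vectors on a random graph through their local limits follows Backhausz and Szegedy (2019). Other borrowed ideas are credited where they appear.

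## 3 Preliminaries and Model Description

We write $\bar e$ for the reverse of a directed edge $e$. The edge $g=k\to i$ is a *predecessor* of $e=i\to j$, written $g\prec e$, if $k\ne j$. A *walk* of length $\ell$ is a sequence $e_0\prec\dots\prec e_\ell$.

For a vector indexed by nodes or directed edges, $\|x\|^2=\frac1n\sum x_e^2$. For a state, $\|H\|=\|h\|+|c|$. Constants $C$ may depend on the model parameters and may change between lines. "With high probability" means with probability tending to one as $n\to\infty$.

### 3.1 Contextual Stochastic Block Model

Fix $a,b>0$ with $a\ne b$. The labels $s_1,\dots,s_n$ are independent and uniform on $\{\pm1\}$. In the graph $G$, each pair is joined independently, with probability $a/n$ if the labels agree and $b/n$ otherwise. The features $X_i$ are independently $\mathcal N(\mu,\sigma^2I)$ if $s_i=1$ and $\mathcal N(\nu,\sigma^2I)$ if $s_i=-1$. Put
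$$
d=\frac{a+b}2,\qquad \gamma=\frac{a-b}{a+b},\qquad \lambda=\frac{|\mu-\nu|^2}{4\sigma^2},\qquad \xi_i=\frac{\langle X_i-\frac{\mu+\nu}{2},\,\mu-\nu\rangle}{2\sigma^2}.
$$
The variable $\xi_i\sim\mathcal N(\lambda s_i,\lambda)$ is half the log-likelihood ratio of $X_i$, so the features reduce to one dimension. With $\beta=\operatorname{artanh}|\gamma|$, we have $|f|\le\beta$ and $|f'|\le|\gamma|<1$. The function $\log|f'|$ is 2-Lipschitz.

## 4 Results and Interpretation

A *$\zeta$-run* is a sequence of states with $\|H^{t+1}-F(H^t)\|\le\zeta$ for every $t$. Its node scores $h_i^{t+1}$ are computed from $H^t$ by (1). Let $\mathrm{err}_t$ be the fraction of nodes with $\operatorname{sign}h_i^t\ne s_i$. Let $\mathrm{err}^*$ be the limiting error of the Bayes classifier $\operatorname{sign}\mathbb E[s_i\mid G,X]$.

**Theorem 4.1.** *Fix $a,b>0$ with $a\neq b$, and $\lambda>0$. There is $\zeta_0>0$ with the following property. For every $\varepsilon>0$ there are $t_0$ and $\zeta>0$ such that, with high probability, every $\zeta$-run with $\|H^0\|\le\zeta_0$ satisfies*
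$$
\sup_{t\ge t_0}\ \frac1n\sum_i\big|\tanh h_i^t-\mathbb E[s_i\mid G,X]\big|\le\varepsilon
\qquad\text{and}\qquad
\sup_{t\ge t_0}|\mathrm{err}_t-\mathrm{err}^*|\le\varepsilon .
$$

The constants $\zeta_0,t_0,\zeta$ do not depend on $n$. For the exact iteration, both $\limsup_t\mathrm{err}_t$ and $\liminf_t\mathrm{err}_t$ therefore converge in probability to $\mathrm{err}^*$. So does $\mathrm{err}_{t_n}$ for every sequence $t_n\to\infty$, however fast it grows. Since the theorem covers all runs at once, the initialization and the errors may be chosen with knowledge of the labels.

The next result shows the role of the correction.

**Theorem 4.2.** *Suppose $d\gamma>30$. Run (1) from $h^0=0$ with $c$ held at zero. With high probability, there is $t\le3\log n$ at which the average of $|h_e^t|$ over directed edges exceeds $\frac18\log(d\gamma/30)$.*

At each fixed depth, the limit of this average is at most $v+\sqrt v$, where $v=\lambda+d\beta^2$. Indeed, $v$ bounds both the mean and the variance of a message on the tree given a positive label. If $d\gamma^2$ and $\lambda$ are fixed and $d$ is large, then $v$ stays bounded while $d\gamma$ is large. Thus the limits do not commute for the uncorrected messages, although they have the same limit as the corrected ones at every fixed depth.

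### 4.1 Discussion on our Assumptions

The layer uses the model parameters. The condition $a,b>0$ keeps $f$ bounded. The condition $\lambda>0$ breaks the symmetry between the classes, and we make no claim for the model without features.

Theorem 4.1 confines the output forever to an arbitrarily small neighborhood of the posterior. It does not assert that every individual message converges. The constants come from a compactness argument and are not explicit.

## 5 The Limiting Tree

Let $T$ be the Galton–Watson tree with root $o$ and $\mathrm{Poisson}(d)$ offspring. The root label is uniform, each child keeps its parent's label with probability $(1+\gamma)/2$, and each node carries $\xi_i$. The *observed* tree is $T$ with its labels hidden.

The *branch* of $e=i\to j$ is the component of $i$ when that edge is removed. Expectations involving a generic edge $e$ refer to the edge-rooted law $\frac1d\mathbb E\sum_{j\sim o}$. Under this law, the two branches are independent given the labels of the endpoints.

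Let $m_e=\tanh h_e^*$ be the posterior mean of $s_i$ given the observed branch. Then $h^*_e=\xi_i+\sum_{g\prec e}f(h_g^*)$. Let $m_o$ be the posterior mean of $s_o$ given the observed tree. Both have the same symmetric law $\pi$, which has a density. Given the label $s$, their law is $(1+sm)\pi(dm)$.

The following lemma collects what the fixed-depth theory provides (proof in Appendix B).

**Lemma 5.1.** *There is a state $\hat H=(\hat h,0)$ on $G$, with node scores $\hat h_i$, such that the following hold in probability.*

1. *$(G,s,\xi,\hat h)$ converges locally to $(T,h^*)$.*
2. *$\|F(\hat H)-\hat H\|\to0$.*
3. *For fixed $t$, $\|F^t(0)-\hat H\|\to\varepsilon_t$, where $\varepsilon_t\to0$ as $t\to\infty$.*
4. *$\frac1n\sum_i|\tanh\hat h_i-\mathbb E[s_i\mid G,X]|\to0$. Hence $\mathrm{err}^*=\frac12(1-\int|m|\,d\pi)$.*

## 6 Stability on the Tree

Full proofs for this section are in Appendix C. Put $w_e=f'(h_e^*)$. To leave room for nonlinear effects, we also use slightly larger weights:
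$$
\omega_e=(1+\varepsilon_0)(|w_e|+\varepsilon_0),\qquad W(e_0,\dots,e_\ell)=\prod_{j<\ell}\omega_{e_j}.
$$
Let $Z_\ell^-(e)$ and $Z^+_\ell(e)$ be the sums of $W^2$ over the walks of length $\ell$ that end at $e$ and start at $e$, respectively.

**Proposition 6.1.** *There are $\varepsilon_0>0$ and $\kappa<1$ such that $\omega_e<1$ and, for all $p\ge1$ and $\ell\ge 0$, $\|Z^\pm_\ell(e)\|_{L^p}\le C_p\kappa^\ell$.*

This says that uncorrelated perturbations decay. Correlated perturbations can add up coherently, and they need a different argument. The linearization of (1) on the tree is the map $\mathcal J(x,\alpha)=(x',\alpha')$ given by
$$
x'_e=\sum_{g\prec e}w_gx_g-\alpha,\qquad 
\alpha'=d\gamma\,\mathbb E\Big[(1-m_o^2)\Big(\sum_{k\sim o}w_{k\to o}x_{k\to o}-\alpha\Big)\Big]. \tag{2}
$$
An *ancient solution* is an orbit $(x^t,\alpha^t)_{t\le0}$ of $\mathcal J$ with the following properties. The $x^t$ form a unimodular random marking of $T$, the $\alpha^t$ are constants, and $\sup_t(\mathbb E|x_e^t|^p+|\alpha^t|)<\infty$ for some $p>2$. The marks need not be functions of $T$.

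**Proposition 6.2.** *Every ancient solution has $\alpha^t=0$ and $\mathbb E[x_e^t\mid T]=0$ for all $t$.*

The proof reduces the evolution of conditional means to a positive semidefinite operator. Its norm is small when $d$ is small, so it could become unstable only by passing through the eigenvalue 1. An orthogonality argument, which uses the exact form of the correction, excludes this eigenvalue.

## 7 Stability on the Graph

Full proofs for this section are in Appendix D. Theorem 4.1 follows by iterating the next statement.

**Proposition 7.1.** *For every sufficiently small $\eta>0$ there are $\ell$ and $\zeta>0$ such that, with high probability, every $\zeta$-run with $\|H^t-\hat H\|\le\eta$ for $-\ell\le t\le-1$ satisfies $\|H^0-\hat H\|\le\eta/2$.*

If this failed along a sequence $\eta\to0$, we could divide $H^t-\hat H$ by $\eta$ and take a local limit. The following lemma shows that the perturbation cannot hide on a small set of edges, so that the limit is a nonzero ancient solution.

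**Lemma 7.2.** *There are $C,c_0>0$ with the following property. For every sufficiently small $\eta$ there are $\ell_1$ and $\zeta_1>0$ such that, with high probability, every $\zeta_1$-run with $\|H^t-\hat H\|\le\eta$ for $-\ell_1\le t\le-1$ satisfies*
$$
\frac1n\sum_{e\in S}(h_e^0-\hat h_e)^2\le C\eta^2\Big(\eta+\frac{|S|}n\Big)^{c_0}\quad\text{for every set }S\text{ of directed edges.}
$$

By Proposition 6.2, the limit is centered. We then delete a small random fraction of the edges. The perturbation can be approximately recomputed without them, and by Proposition 6.1 the possible results form a set of small metric entropy. Vectors from such a set cannot be correlated across the deleted edges.

The deleted edges are a random sample, so the perturbation is uncorrelated across a typical edge. Its variance then decays by Proposition 6.1, which is a contradiction.

## 8 Conclusion and Future Work

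On the sparse two-class CSBM, one corrected nonlinear layer reaches the Bayes error and keeps it at every greater depth. Three questions remain open in this analysis:

- whether the messages converge exactly on the finite graph;
- whether the result holds without features, from a random initialization;
- whether it holds for more classes, where our reduction to a self-adjoint operator is not available.

## A Probability Background

**Local limits.** The marked graph $(G,s,\xi)$ converges locally in probability to $T$, and the sizes of its balls of fixed radius have bounded moments. Hence averages of local functions of polynomial growth converge in probability. If locally convergent graphs are given additional tight marks, a subsequence converges with those marks. The limit is unimodular, meaning that it obeys the mass transport principle (Aldous and Lyons, 2007).

**Mecke's formula.** An expected sum over the children of a node equals $d$ times the expectation with one additional child attached. Given the node's label, the new child and its branch are independent of the rest.

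**Theorem A.1** (Yu and Polyanskiy, 2022, Theorem 1, for our model). *Let $\lambda>0$. Among log-likelihood ratio laws of symmetric binary-input channels, the BP recursion on $T$ has a unique fixed point. Its iterates converge weakly to that fixed point from every such law.*

It follows that revealing the labels at depth $R$ does not change the law of the root posterior in the limit $R\to\infty$. It also follows that $\pi$ is weakly continuous in $d$, since limits of fixed points are fixed points.

**Sudakov's inequality** (Vershynin, 2018, Section 7.4). For a matrix $\mathsf M$ with Frobenius norm $\|\mathsf M\|_F$, the set $\{\mathsf Mu:\|u\|\le1\}$ has a $\delta$-net of size at most $\exp(C\|\mathsf M\|_F^2/\delta^2)$.

**Azuma's inequality for bijections.** Let $Q$ be a function of independent uniform bijections on at most $n$ points in total. Suppose a transposition changes $Q$ by at most $B/n$. Then $\mathbb P(|Q-\mathbb EQ|>\delta)\le2\exp(-\delta^2n/(2B^2))$.

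**Lemma A.2.** *There is $C_d$ such that for each fixed $r\ge1$, with high probability, every set of $k\le2^{-C_dr}n$ nodes spans at most $(1+\frac1{100r})k$ edges.*

*Proof.* Put $\delta=1/(100r)$. The expected number of violating sets of size $k$ is at most $(3n/k)^k(3dk/n)^{(1+\delta)k}\le[C(k/n)^\delta]^k$. For large $C_d$ the bracket is at most $1/2$, and for fixed $k$ it tends to zero. Sum over $k$. ∎

## B Proofs in Section 5

*Proof of Lemma 5.1.* Let $h^{(R)}$ be the result of $R$ layers from zero, with $c$ held at zero. On $T$, $\tanh h_e^{(R)}$ is the posterior mean given the first $R$ levels of the observed branch. Martingale convergence and the bound $|h^{(R)}_{i\to j}|\le|\xi_i|+\beta\deg i$ give $h^{(R)}\to h^*$ in $L^2$.

Take $\hat h=h^{(R_n)}$ with $R_n\to\infty$ sufficiently slowly. The limiting node scores have symmetric laws, so the correction tends to zero at each fixed depth and at $\hat H$. Local convergence now gives parts 1–3.

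For part 4, let $m_i^-$ be the posterior mean given the observed ball of radius $R$. Let $m_i^+$ be the posterior mean given $G$, $X$ and all labels at distance at least $R$. Up to $o(1)$, these are the tree posteriors without and with the boundary labels. Indeed, the ball is a tree with high probability, and the non-edges at one of its nodes $u$ contribute a factor proportional to $\exp(-d\gamma s_u\sum_js_j/n+o(1))=1+o(1)$.

The three conditionings are nested, so
$$\mathbb E(\mathbb E[s_i\mid G,X]-m_i^-)^2\le\mathbb E(m_i^+)^2-\mathbb E(m_i^-)^2.$$
By Theorem A.1, the right side vanishes as $n\to\infty$ and then $R\to\infty$. ∎

## C Proofs in Section 6

Write $y\oplus z=(y+z)/(1+yz)$. In Mecke's formula, let $(s,m)$ be the label and posterior mean of the added child, and let $(s',m')$ be those of the parent. Let $y$ be the parent's posterior mean without that child.

Given the child's labelled branch, $y$ has law $(1+\gamma sy)\pi(dy)$. Given $y$ as well, $s'$ has mean $y\oplus\gamma s$. Moreover, if $w$ is the weight of the child's edge,
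$$
m'=y\oplus\gamma m,\qquad \Theta:=\frac{\partial m'}{\partial m}=\frac{\gamma(1-y^2)}{(1+\gamma my)^2},\qquad (1-m'^2)\,w=\Theta\,(1-m^2). \tag{3}
$$

### C.1 Proof of Proposition 6.1

Define a positive operator on $C[-1,1]$ by
$$
\mathsf R\varphi(m)=d\gamma^2\int\frac{(1-y^2)^2}{(1+\gamma my)^3}\,\varphi(y\oplus\gamma m)\,\pi(dy).
$$

**Lemma C.1.** *The spectral radius of $\mathsf R$ is less than 1.*

*Proof.* We use a differential form of the stringy tree lemma (Evans et al., 2000; Yu and Polyanskiy, 2022). For an even convex $C^2$ function $\Phi$, put
$$\Phi_z(y)=\tfrac12\sum_\pm(1\pm yz)\,\Phi(y\oplus\pm z).$$
This is even in $y$. It is also convex, since $\partial_y^2[(1+yz)\Phi(y\oplus z)]=(1-z^2)^2(1+yz)^{-3}\Phi''(y\oplus z)$.

The function $\Psi=m\Phi'-\Phi$ is even and increases with $|m|$. For $y,z\in[0,1)$, differentiation gives
$$
(m\Phi')_z(y)-(y\partial_y+z\partial_z)\Phi_z(y)=yz\,[\Psi(y\oplus z)-\Psi(y\oplus-z)]\ge0. \tag{4}
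$$

Suppose a uniform sign is observed through independent binary symmetric channels with correlations $z_0,\dots,z_N$. Let $\Lambda_\Phi(z_0,\dots,z_N)$ be the expectation of $\Phi$ at the posterior mean. Then $\Lambda_\Phi(z_0)=\Phi(z_0)$ and $\Lambda_\Phi(z_0,\dots,z_N)=\Lambda_{\Phi_{z_N}}(z_0,\dots,z_{N-1})$. Induction using (4) gives
$$\sum_kz_k\partial_k\Lambda_\Phi\le\Lambda_{m\Phi'}.$$

Apply this with $z_0=|\tanh\xi_o|$ and $z_k=|\gamma m_{k\to o}|$, and take expectations. The right side becomes $\mathcal D(\Phi):=\int m\Phi'\,d\pi$. By Mecke's formula, the terms with $k\ge1$ give $\mathcal D(\mathsf L\Phi)$, where
$$\mathsf L\Phi(m)=d\int(1+\gamma my)\,\Phi(y\oplus\gamma m)\,\pi(dy).$$
This function is even, and $(\mathsf L\Phi)''=\mathsf R\Phi''$. The term with $k=0$ is nonnegative, and it is at least $z_0^2\min\Phi''$ when $o$ has no children. Thus, for some $c_1>0$,
$$\mathcal D(\mathsf L\Phi)+c_1\min\Phi''\le\mathcal D(\Phi).$$
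Iterating from $\Phi=m^2/2$ shows that $\sum_t\min\mathsf R^t1<\infty$.

Finally, let $k_u(m)=(1+\gamma um)^{-3}$ for $|u|\le1$. Substitution gives
$$\mathsf Rk_u=d\gamma^2\int(1-y^2)^2(1+\gamma uy)^{-3}\,k_{y\oplus\gamma u}\,\pi(dy).$$
Since $1=k_0$, each $\mathsf R^t1$ is a positive mixture of the $k_u$. Hence $\|\mathsf R^t\|=\max\mathsf R^t1\le C\min\mathsf R^t1\to0$. ∎

*Proof of Proposition 6.1.* Regard $\omega$ as a continuous function of $m$, and put
$$\mathsf R_{\varepsilon_0}\varphi(m)=d\int(1+\gamma my)\,(\omega^2\varphi)(y\oplus\gamma m)\,\pi(dy).$$
Repeated use of Mecke's formula gives $\mathbb EZ^-_{\ell+1}=d\int\omega^2\,\mathsf R_{\varepsilon_0}^\ell1\,d\pi$.

Since $w=\gamma(1-m^2)/(1-\gamma^2m^2)$, the operator $\mathsf R_0$ is conjugate to $\mathsf R$ through multiplication by $(1-\gamma^2m^2)^2$. Also $\mathsf R_{\varepsilon_0}\to\mathsf R_0$ in norm. For small $\varepsilon_0$ there is therefore $\kappa_0<1$ with $\sup\omega^2\le\kappa_0$ and $\mathbb EZ^-_\ell\le C\kappa_0^\ell$. Mass transport gives $\mathbb EZ^+_\ell=\mathbb EZ^-_\ell$.

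For higher moments, note that attaching or replacing a branch at a node $u$ changes a message at distance $j$ from $u$ by at most $2\beta|\gamma|^j$. The function $\log\omega$ is 2-Lipschitz in $h$, and $\varepsilon_0\le\omega<1$. So this operation changes the weight of any walk outside that branch by at most a constant factor.

Let $p$ be an integer, and expand $(Z^\pm_\ell(e))^p$ as a sum over $p$ walks. If the last walk equals an earlier one, it contributes a factor of at most $p\kappa_0^\ell$. Otherwise it shares the $j<\ell$ edges next to $e$ with the earlier walks, and then enters a branch that they do not visit. For each $j$, this can happen at no more than $p-1$ nodes.

Apply Mecke's formula to that branch. The shared edges contribute at most $\kappa_0^j$. By the preceding observation, the part inside the branch contributes at most $C\kappa_0^{\ell-j}$ in expectation, and attaching the branch changes the earlier weights by a bounded factor. Therefore
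$$\mathbb E(Z_\ell^\pm)^p\le C_p(\ell+1)\kappa_0^\ell\ \mathbb E(Z_\ell^\pm)^{p-1}.$$
Any $\kappa\in(\kappa_0,1)$ now works. ∎

### C.2 There is no stationary perturbation

For a square-integrable function $v$ of a labelled branch, define
$$\mathcal Lv=\sum_k\Theta_kv_k-d\gamma(1-m'^2)\,\mathbb Ev,$$
where $k$ runs over the children of the root and $m'$ is the root's posterior mean. By (3), this is (2) in the coordinate $v=(1-m^2)x$. It is a bounded operator on $L^2$.

**Lemma C.2.** *If $v$ depends only on the observed branch and $\mathcal Lv=v$, then $v=0$.*

The proof is an $L^2$ version of the monotonicity behind Bowen's (2010) $f$-invariant and the entropy of Bordenave and Caputo (2015).

*Proof.* Put $\bar v=\mathbb Ev$, $\alpha=d\gamma\bar v$ and $x=v/(1-m^2)$. Then $x_e=\sum_{g\prec e}w_gx_g-\alpha$. Since $|w_gx_g|\le C|v_g|$, we have $x\in L^2$.

Let $\mathcal O$ be the observed tree. On the node-rooted and edge-rooted trees respectively, let $Y$ and $\tilde Y$ be
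$$\sum_{k\sim o}x_{k\to o}s_k-\alpha s_o\qquad\text{and}\qquad x_{i\to j}s_i+x_{j\to i}s_j,$$
each with its conditional mean given $\mathcal O$ subtracted.

Given $\mathcal O$ and $s_o$, the neighbors' labels are independent, and the mean of $s_k$ is affine in $s_o$ with slope $w_{k\to o}$. Taking $i=o$, the equation for $x$ therefore gives $\mathbb E[Y\mid\mathcal O,s_i,s_j]=\tilde Y$. It also gives $\mathbb E[s_oY\mid\mathcal O]=v$, with $v$ evaluated on the whole tree. Hence
$$
\mathbb EY^2=d\,\mathbb E[x_{j\to i}s_j\tilde Y]-\alpha\bar v=\tfrac d2\,\mathbb E\tilde Y^2-d\gamma\bar v^2. \tag{5}
$$

We now compare the two sides level by level. Let $\mathcal F_R$ contain the labels of $o$ and its neighbors, together with the observed tree to depth $R$. Let $\mathcal G_{R,R'}$ contain $s_i,s_j$ and the observed branches at $i$ and $j$ to depths $R$ and $R'$. Depth $-1$ means that nothing is observed. Put
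$$S_R=\mathbb E\big(\mathbb E[Y\mid\mathcal F_R]\big)^2,\qquad E_{R,R'}=\mathbb E\big(\mathbb E[\tilde Y\mid\mathcal G_{R,R'}]\big)^2.$$

Passing from $\mathcal F_R$ to $\mathcal F_{R+1}$ extends each neighbor's branch by one level. These extensions are conditionally independent. By Bessel's inequality, $S_{R+1}-S_R$ is at least the expected sum of the squared increments obtained by revealing one extension alone.

The projection of the increment for neighbor $j$ onto $\mathcal G_{R,R}$ is $\mathbb E[\tilde Y\mid\mathcal G_{R,R}]-\mathbb E[\tilde Y\mid\mathcal G_{R,R-1}]$. This holds because $\mathcal G_{R,R-1}\subseteq\mathcal F_R$, and the extension is independent of $\mathcal F_R$ given $\mathcal G_{R,R-1}$. Thus
$$S_{R+1}-S_R\ge d\,(E_{R,R}-E_{R,R-1}).$$

The two branches of an edge are conditionally independent. So $I_R:=E_{R,R}-2E_{R,R-1}+E_{R-1,R-1}$ is the squared norm of a double martingale difference, and $I_R\ge0$. With $D_R=S_R-\frac d2E_{R-1,R-1}$, we obtain
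$$
D_{R+1}\ge D_R+\tfrac d2I_R,\qquad \lim_{R\to\infty}D_R=-d\gamma\bar v^2, \tag{6}
$$
where the limit follows from (5).

To bound $D_0$, let $u=\mathbb E[\tilde Y\mid s_i,s_j]$, which is symmetric in the two labels. We have $\mathbb E[Y\mid s_o]=\bar vs_o$. Given $s_o$, the numbers of neighbors with each label are independent Poisson variables. The conditional covariance of $Y$ with either count is the mean of that count times $u-\bar vs_o$. Bessel's inequality gives $S_0\ge\bar v^2+d\,\mathbb E(u-\bar vs_i)^2$. Using $\mathbb Es_is_j=\gamma$, this becomes
$$
D_0\ge\bar v^2+\tfrac d2\,\mathbb E(u-\bar vs_i-\bar vs_j)^2-d\gamma\bar v^2 .
$$

Comparison with (6) forces $\bar v=0$, $u=0$, and $D_R=I_R=0$ for all $R$. In particular $E_{-1,-1}=0$.

If $E_{R-1,R-1}=0$, then $S_R=0$ because $D_R=0$. This implies $E_{R,R-1}=0$, and then $E_{R,R}=0$ because $I_R=0$. By induction every $S_R$ vanishes. Hence $Y=0$ and $v=0$. ∎

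### C.3 Proof of Proposition 6.2

**Lemma C.3.** *For every $v\in L^2$, we have $\mathcal L^tv\to0$ in $L^2$.*

*Proof.* Write $v^t=\mathcal L^tv$.

**Step 1: first moments.** Put $M_t(\varphi)=\mathbb E[\varphi(m)v^t]$ and $N_t(\varphi)=\mathbb E[\varphi(m)(s-m)v^t]$. Define
$$
\mathsf Q\varphi(z)=\int\frac{1-y^2}{1+yz}\,\varphi(y\oplus z)\,\pi(dy),\qquad 
\mathsf A\varphi(m)=d\gamma\,[\mathsf Q\varphi(\gamma m)-\mathsf Q\varphi(0)].
$$
Apply Mecke's formula together with the identities
$$1+\gamma sy=(1+\gamma my)+\gamma y(s-m),\qquad (1+\gamma sy)(y\oplus\gamma s-m')=\frac{\gamma(s-m)(1-y^2)}{1+\gamma my}.$$
This gives
$$
M_{t+1}(\varphi)=M_t(\mathsf A\varphi)+N_t(\mathsf N\varphi),\qquad N_{t+1}(\varphi)=N_t(\mathsf R\varphi), \tag{7}
$$
where $\mathsf N\varphi(m)=d\gamma\int y\,\Theta\,\varphi(m')\,\pi(dy)$ is bounded on $C[-1,1]$. By Lemma C.1, the functionals $N_t$ decay exponentially in norm.

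**Step 2: the operator $\mathsf A$.** Let $\mathcal H$ be the Hardy space of the unit disc, with orthonormal basis $1,z,z^2,\dots$. The maps
$$\mathsf U_u\varphi(z)=\frac{\varphi(z\oplus\tanh u)}{\cosh u+z\sinh u}$$
form a strongly continuous unitary group, by a change of variables on the circle. We have $\mathsf Q=\mathbb E[\operatorname{sech}(h^*)\mathsf U_{h^*}]$. By Stone's theorem, $\mathsf Q$ is obtained by applying $q(\theta)=\mathbb E[\operatorname{sech}(h^*)\exp(\mathrm i\theta h^*)]$ to a self-adjoint operator.

Conditioning on the label $1$ multiplies the law of $h^*$ by $\exp(h^*)\operatorname{sech}h^*$. Under this conditioning, $h^*$ is a Gaussian plus an independent compound Poisson sum. Therefore
$$
q(\theta)=\mathbb E[\exp((\mathrm i\theta-1)h^*)\mid s=1]
=\exp\Big(-\frac{\lambda(1+\theta^2)}2+d\,\mathbb E\Big[\frac{\cos(\theta f(h^*))}{\cosh f(h^*)}-1\Big]\Big)\in(0,1].
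$$
So $0\le\mathsf Q\le I$.

Let $\mathsf Kz^k=|\gamma|^{k/2}z^k$ for $k\ge1$, and let $\mathsf K1=0$. This operator is compact, and it maps $\mathcal H$ boundedly into $C[-1,1]$. Put $\mathsf S=d|\gamma|\,\mathsf{KQK}$, which is compact and positive semidefinite.

For $\gamma>0$ we have $\mathsf A=d\gamma\,\mathsf K^2\mathsf Q$, and hence $\mathsf A^{t+1}=d\gamma\,\mathsf K\mathsf S^t\mathsf{KQ}$. Changing the sign of $\gamma$ leaves $\pi$ unchanged. It multiplies $\mathsf A$ by $-1$ and by the reflection $\varphi(z)\mapsto\varphi(-z)$, which commutes with $\mathsf K$ and $\mathsf Q$. In both cases $\|\mathsf A^{t+1}\varphi\|_\infty\le C_\varphi\|\mathsf S\|^t$ for polynomials $\varphi$.

By (7), $M_t(\varphi)$ is therefore bounded if $\|\mathsf S\|\le1$, and it tends to zero if $\|\mathsf S\|<1$.

**Step 3: second moments.** For continuous $\Upsilon(s,m)$, put $\tilde{\mathsf R}\Upsilon(s,m)=d\,\mathbb E[\Theta^2\Upsilon(s',m')\mid s,m]$. Averaging $\tilde{\mathsf R}^t1$ over $s$ given $m$ yields $\mathsf R^t1$. Its values at $s=1$ and $s=-1$ have bounded ratio, because $|\gamma|<1$. So $\tilde{\mathsf R}$ has spectral radius less than some $\kappa_1<1$. The function $\Upsilon=\sum_t\kappa_1^{-t}\tilde{\mathsf R}^t1\ge1$ satisfies $\tilde{\mathsf R}\Upsilon\le\kappa_1\Upsilon$.

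Let $V_t=\mathbb E[\Upsilon\,(v^t)^2]$. Expanding the square, and using Mecke's formula for one and for two children, gives
$$V_{t+1}\le\kappa_1V_t+\mathbb E[k(s_1,m_1,s_2,m_2)\,v_1^tv_2^t].$$
Here the subscripts denote independent branches, and $k$ is a fixed continuous function.

Approximate $k$ uniformly within $(1-\kappa_1)/2$ by a polynomial. Then $V_{t+1}$ is at most $\frac{1+\kappa_1}2V_t$ plus a fixed finite combination of products of the moments $M_t(m^j)$ and $N_t(m^j)$. So $V_t$ is bounded if $\|\mathsf S\|\le1$, and it tends to zero if $\|\mathsf S\|<1$.

**Step 4: $\|\mathsf S\|<1$.** We may take $\gamma>0$. Vary $d$, keeping $\gamma$ and $\lambda$ fixed. Since $\pi$ is weakly continuous, the matrix entries of $\mathsf Q$ are continuous in $d$. Since $\mathsf K$ is compact, $\|\mathsf S\|$ is continuous too. Also $\|\mathsf S\|\le d\gamma^2$.

If $\|\mathsf S\|\ge1$ for some $d$, there is therefore a value of $d$ at which $\|\mathsf S\|=1$. At that value, $\mathsf S\varphi_0=\varphi_0$ for some $\varphi_0\ne0$ with real coefficients. The function $\varphi=\mathsf K\varphi_0\neq0$ satisfies $\mathsf A\varphi=\varphi$.

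Start from $v=\varphi(m)$. Then each $v^t$ depends only on the observed branch, so $N_t=0$ and $M_t(\varphi)=\int\varphi^2\,d\pi>0$ for all $t$. By Step 3 the orbit is bounded. A weak limit point of its Cesàro means is then a nonzero fixed point of $\mathcal L$, contradicting Lemma C.2. ∎

*Proof of Proposition 6.2.* The quantity
$$C_{oj}:=(1-m_o^2)\,w_{j\to o}=\frac{\gamma(1-m_{o\to j}^2)(1-m_{j\to o}^2)}{(1+\gamma m_{o\to j}m_{j\to o})^2}$$
is symmetric in $o$ and $j$. For $U=(x,\alpha)$ and $V=(y,\tilde\alpha)$, define
$$B(U,V)=\mathbb E\sum_{j\sim o}C_{oj}\,x_{o\to j}\,y_{j\to o}-\frac{\alpha\tilde\alpha}{d\gamma}.$$
This form is symmetric by mass transport. Abbreviating $j\to o$ to $j$, equation (2) gives
$$B(\mathcal JU,V)=\mathbb E\,(1-m_o^2)\Big[\Big(\sum_jw_jx_j-\alpha\Big)\Big(\sum_jw_jy_j-\tilde\alpha\Big)-\sum_jw_j^2x_jy_j\Big].$$
This is also symmetric, so $B(\mathcal JU,V)=B(U,\mathcal JV)$.

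Let $y_e$ be a bounded function of a neighborhood of $e$ of fixed radius, and write $\mathcal J^rV=(y^r,\tilde\alpha^r)$. For large $r$, $y_e^r$ depends only on the branch of $e$. From then on, $v^r=(1-m^2)y^r$ evolves by $\mathcal L$, and $\tilde\alpha^r=d\gamma\,\mathbb Ev^r$. By Lemma C.3, an ancient solution $U^t$ satisfies
$$|B(U^t,V)|=|B(U^{t-r},\mathcal J^rV)|\le C\|v^r\|_{L^2}\to0.$$
Since $y$ and $\tilde\alpha$ are arbitrary and $C_{oj}\ne0$, the proposition follows. ∎

## D Proofs in Section 7

### D.1 Proof of Lemma 7.2

On $G$, define $\omega$, $W$ and $Z^\pm$ using $\hat h$. Put $x^t=h^t-\hat h$. Then
$$
x_e^{t+1}=\sum_{g\prec e}\big[f(\hat h_g+x_g^t)-f(\hat h_g)\big]-c^t+\epsilon_e^t. \tag{8}
$$
Here $|c^t|\le\eta$, and with high probability $\|\epsilon^t\|\le2\zeta_1$ by Lemma 5.1.

**Step 1: a change of scale.** Let $\psi(u)=u\exp(C_1\min(u,u_1))$, where $C_1=2/(1-|\gamma|)$ and $u_1=2\beta/\varepsilon_0$. For $\Delta=|f(h+x)-f(h)|$, we claim that
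$$\psi(\Delta)\le(|f'(h)|+\varepsilon_0)\,\psi(|x|).$$
For $|x|\le u_1$, combine $\Delta\le|f'(h)||x|\exp(2|x|)$ with $\Delta\le|\gamma||x|$ and $2+C_1|\gamma|=C_1$. For $|x|>u_1$, use $\Delta\le2\beta$.

The function $\psi$ is increasing and $L$-Lipschitz for some $L>1$, and $\psi(u)\ge u$. For some $u_0>0$, it satisfies $\psi(u)\le(1+\varepsilon_0)u$ on $[0,u_0]$.

Write $u_e=\psi(|x_e^{t+1}|)$ and $u_g=\psi(|x_g^t|)$, and suppose $|\epsilon^t_e|\le\eta$. For any choice of a predecessor $g_*$, equation (8) gives
$$
u_e\le\omega_{g_*}u_{g_*}+L\sum_{g\prec e,\ g\ne g_*}\omega_gu_g+2L\eta. \tag{9}
$$
If $\sum_{g\prec e}u_g+2\eta\le u_0$, it gives the stronger bound
$$
u_e\le\sum_{g\prec e}\omega_gu_g+2L\eta. \tag{10}
$$

**Step 2: good edges.** Put $K=2(d+2)$, $K_1=2KL^2$ and $\rho_r=2^{-Mr}$. Choose $M\ge16\log_2(2K_1)$ large enough that, for all $r\ge1$,
$$2K^r\rho_r\le2^{-C_dr}\qquad\text{and}\qquad K_1^{2r}K^r\rho_r\le\kappa^r.$$
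Let $A=2^{\delta r}$, where $\delta\in(0,1)$ will be fixed in Step 5. We consider scales $r_0\le r\le r_1$, where $r_0$ is a large constant and $\ell_1=r_1=\lceil\frac8M\log_2\frac1\eta\rceil$. In this range $AK_1^r\eta\le C\sqrt\eta$.

The *cone* of $e$ is the set of edges on walks of length at most $r$ that end at $e$. Call $e$ *good* if:

1. its cone is a tree with at most $K^r$ edges;
2. every $g$ in its cone has endpoint degrees at most $A$, and $Z_j^\pm(g)\le A\kappa^j$ for $j\le r$;
3. every $g$ in its cone has $|\epsilon_g^t|\le\eta$ for $-r\le t\le-1$.

On $T$, the size of a cone has $L^p$ norm at most $C_p(d+2)^r$. By Proposition 6.1, a given edge violates the bounds in condition 2 with probability at most $C_p\,rA^{-p}$, for every $p$. By mass transport and Cauchy–Schwarz, conditions 1 and 2 therefore fail with a probability that decays faster than any exponential in $r$. For the finitely many scales considered, this transfers to $G$ by Lemma 5.1.

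At most $r(2\zeta_1/\eta)^2n$ edges violate the bound in condition 3. Since balls have bounded moments, the fraction of cones that meet these edges is arbitrarily small when $\zeta_1$ is small. So, for large $r_0$ and small $\zeta_1\le\eta^2$, at most $\rho_{r+1}n$ edges fail to be good.

Let $S$ be a set of at most $\rho_rn$ good edges. We will show that, for a constant $\kappa_2<1$,
$$
\sum_{e\in S}(x_e^0)^2\le\kappa_2^r\,\eta^2n. \tag{11}
$$

**Step 3: orienting the cones.** For $0\le j\le r$, let $\mathcal C_j$ be the set of edges from which a walk of length $r-j$ reaches $S$. For $g\in\mathcal C_j$, the symbol $u_g$ refers to time $j-r$.

The union of the cones has at most $2K^r\rho_rn$ nodes, so Lemma A.2 applies to all its subgraphs. By the fractional form of Hall's theorem, its directed edges can be given weights $\theta_e\ge0$ such that
$$\theta_e+\theta_{\bar e}=1,\qquad \sum_{e\text{ leaving }i}\theta_e\le1+\frac1{100r}\quad\text{for every node }i.$$
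In particular, $g\prec e$ implies $\theta_e\le\theta_g+\frac1{100r}$.

Call $g\in\mathcal C_j$ *low* if $\theta_g\le0.4+\frac j{100r}$, and *high* otherwise. This imitates the splitting of a path in a tree into an ascent and a descent, as in Haagerup's inequality. It has three properties.

- All predecessors of a high edge are high.
- Every edge has at most one low predecessor. Otherwise their reverses would leave one node with total weight at least $1.18$.
- From each edge of $\mathcal C_0$, at most two walks lead to high edges of $\mathcal C_j$.

To see the third property, note that three such walks cannot separate at one node, since $1.2>1.01$. After two of them separate, all their later edges have $\theta<0.62$. A second separation would then require outgoing weight above $0.38+0.8$ at one node, which is impossible.

**Step 4: high edges.** For $g\in\mathcal C_j$, let the *energy* $E_g$ be the sum of $u_v^2$ over the initial edges $v\in\mathcal C_0$ of the walks of length $j$ that end at $g$. Whenever we unroll (9) or (10) inside a cone, the terms $2L\eta$ contribute at most $K_1^r\eta$ in total.

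Let $E_*=(u_0/4)^2A^{-3}$. We claim that (10) applies at every edge with energy at most $E_*$. Its predecessors have no larger energy. By induction and Cauchy–Schwarz, each of them has $u\le\sqrt{AE_*}+K_1^r\eta$. There are at most $A$ predecessors, so the condition for (10) holds when $\eta$ is small.

At every other edge, use (9) with $g_*$ a predecessor of largest energy, as in a heavy-path decomposition. A walk then gains a factor $L$ only at a step where the energy at least doubles and ends above $E_*$. Cauchy–Schwarz gives
$$
u_g\le L\,(1+E_g/E_*)^{\log_2L}\sqrt{A\kappa^jE_g}+K_1^r\eta.
$$

Put $k_0=1+2\log_2L$ and $\kappa_3=\kappa^{1/k_0}$. Use the last bound when $E_g\le\kappa_3^{-j}$. Otherwise use $u_g\le CA$, which follows from (8) for $j\ge1$. In both cases, and trivially for $j=0$,
$$u_g^2\le A^C\kappa_3^{\,j}E_g+2K_1^{2r}\eta^2.$$
The exponent $C$ does not depend on $\delta$, provided $r_0$ is large enough that $A\ge2$.

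By Step 3, the energies of the high edges in $\mathcal C_j$ sum to at most $2L^2\eta^2n$. Also $|\mathcal C_j|\le K^r\rho_rn$. Hence
$$
\sum_{g\in\mathcal C_j\text{ high}}u_g^2\le A^C\kappa_3^{\,j}\,\eta^2n. \tag{12}
$$

**Step 5: low edges.** Put $q_0(g)=u_g$ on $\mathcal C_0$. For $j\ge1$ and $g\in\mathcal C_j$, put
$$q_j(g)=L\sum_{g'\prec g,\ g'\text{ high}}u_{g'}+2L\eta.$$
By (12) and the degree bound, $\sum_gq_j(g)^2\le A^C\kappa_3^{\,j}\eta^2n$.

From $e=e_r\in S$, follow the unique low predecessors $e_{r-1},e_{r-2},\dots$ for as long as they exist. Using them as $g_*$ in (9) gives $u_e\le\sum_jW(e_j,\dots,e_r)\,q_j(e_j)$. Therefore
$$
\sum_{e\in S}u_e^2\le(r+1)\sum_{j=0}^r\sum_{g\in\mathcal C_j}Z^+_{r-j}(g)\,q_j(g)^2\le(r+1)^2A^C\kappa_3^{\,r}\,\eta^2n.
$$
Choosing $\delta$ small and then $r_0$ large proves (11).

**Step 6: summing over scales.** Let $\Xi_r$ be the largest value of $\frac1n\sum_{e\in S}(x^0_e)^2$ over all sets with $|S|\le\rho_rn$. Separating the good edges from the others gives
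$$\Xi_r\le\kappa_2^r\eta^2+\Xi_{r+1}.$$
At the last scale, $\rho_{r_1}\le\eta^8$, and $|x^0_{i\to j}|\le2\beta\deg i+\eta+|\epsilon^{-1}_{i\to j}|$. The degree moments and Cauchy–Schwarz give $\Xi_{r_1}\le C\eta^4$.

Thus $\Xi_r\le C\eta^2(\kappa_2^r+\eta^2)$ for $r_0\le r\le r_1$. A set larger than $\rho_{r_0}n$ splits into a bounded number of sets of at most that size. The lemma follows. ∎

### D.2 Deleted edges

The next lemma applies a principle from learning theory: a hypothesis with a short description cannot overfit a held-out sample.

Fix $R$. The level-0 *type* of $i\to j$ is $(s_i,\lfloor2^R\xi_i\rfloor)$. Its level-$(k+1)$ type is its level-0 type together with the multiset of level-$k$ types of its predecessors. The *color* of $e$ is the pair of level-$R$ types of $e$ and $\bar e$.

Let $w^R_e$ be the function of the level-$R$ type that equals $\mathbb E[w_e\mid\text{type}]$ on $T$. As $R\to\infty$, the colors generate the $\sigma$-field of $T$, and $w^R_e\to w_e$ almost surely.

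Delete each edge independently with probability $\tau$, and orient each deleted edge at random. A deleted edge is a *test edge* if neither of its endpoints equals, or is adjacent in $G$ to, an endpoint of another deleted edge.

Define a matrix from directed edges to nodes by
$$(\mathsf Mu)_i=\sum u_{g_1}\prod_{k=1}^\ell\frac{w^R_{g_k}}{1-\tau},$$
where the sum runs over sequences $g_1\prec\dots\prec g_\ell$ of retained edges with $g_\ell$ pointing to $i$.

Let $\chi$ clip real numbers to $[-D,D]$, and let $\mathcal A$ be a set of colors. For $y,y'\in\mathbb R^n$, put
$$Q(y,y')=\frac1n\sum_{\substack{\text{test edges }i\to j\\ \text{with color in }\mathcal A}}\chi(y_i)\chi(y'_j).$$
Let $\bar Q(y,y')$ be the average of this quantity over all ways to match the tails of the test edges to heads of the same color.

**Lemma D.1.** *Let $0<\tau\le(1-\kappa)/2$, $\delta>0$ and $D\ge1$. There is $\ell\geq1$ such that for all large $R$ and every $\mathcal A$, with high probability,*
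$$\sup_{\|u\|,\|u'\|\le1}\big|Q(\mathsf Mu,\mathsf Mu')-\bar Q(\mathsf Mu,\mathsf Mu')\big|\le\delta.$$

*Proof.* Condition on the labels, the features, the other edges with their deletion marks, and the colored tails and heads of the test edges.

Any color-preserving rematching gives a simple graph whose test edges are exactly the new matching. By induction on the level, it preserves all types. It also preserves the numbers of edges within and between the classes, so it has the same probability. The matching is therefore uniform within each color, while $\mathsf M$ is fixed by the conditioning.

By local convergence and Proposition 6.1, for large $R$ we have $\|\mathsf M\|_F^2\le Cn(\kappa/(1-\tau))^\ell$ with high probability. By Sudakov's inequality, the set $\{\mathsf Mu:\|u\|\le1\}$ has a $\delta/(8D)$-net whose size has logarithm at most
$$CnD^2\delta^{-2}(\kappa/(1-\tau))^\ell.$$
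For each pair of net points, Azuma's inequality bounds the probability that $|Q-\bar Q|>\delta/2$ by $2\exp(-\delta^2n/(128D^4))$. For large $\ell$, we can take a union bound. Finally, $Q$ and $\bar Q$ are $D$-Lipschitz in each argument. ∎

### D.3 Proof of Proposition 7.1

**Step 1: a nonzero limit.** Suppose the proposition fails along $\eta_k\to0$. Take $\ell=\ell_1(\eta_k)+k$ and $\zeta_k=\min(\zeta_1(\eta_k),\eta_k^2)$. For each $k$, the probability that a violating run exists does not tend to zero. So this event meets any event of high probability for arbitrarily large $n$.

We can therefore choose deterministic instances $G_k$, of size tending to infinity, that carry violating runs and satisfy the following.

- They converge locally, together with $\hat h$, to $(T,h^*)$, and each degree moment stays bounded.
- The conclusion of Lemma 7.2 holds for $\eta_k$, and $\|F(\hat H)-\hat H\|\le\zeta_k$.
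- For each of the first $k$ parameter choices in a fixed countable list, the inequality of Lemma D.1 holds with probability at least $1-1/k$ over the deletions.

The list contains all admissible rational $\tau$, with $\delta=\tau^2$, all integers $D$, and all large $R$. For $\mathcal A$, it contains every set that specifies a single color at some level $R'\le R$.

Put $x^t=(h^t-\hat h)/\eta_k$ and $\alpha^t=c^t/\eta_k$, and pass to a subsequence that converges locally for all $t\le0$. By Lemma 7.2, second moments converge, and the limit satisfies $\mathbb E[(x_e^t)^2;|x_e^t|>D]\le CD^{-2c_0}$. So it is bounded in $L^p$ for some $p>2$.

Divide (8) by $\eta_k$. Since $\zeta_k/\eta_k\to0$, the limit satisfies the first equation in (2). The rescaled change in the score of node $i$ is at most $|\alpha^t|+\sum_{j\sim i}|x^t_{j\to i}|$, which is uniformly integrable. This bounds $\alpha^0$ and gives the second equation in (2).

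The limit is thus an ancient solution with $(d\,\mathbb E(x_e^0)^2)^{1/2}+|\alpha^0|\ge1/2$. By Proposition 6.2,
$$\alpha^t=0,\qquad \mathbb E[x_e^t\mid T]=0,\qquad x^{t+1}=Jx^t,\quad\text{where }(Jx)_e=\sum_{g\prec e}w_gx_g.$$

**Step 2: deletions change little.** Let $B_g$ be $(1-\tau)^{-1}$ times the indicator that $g$ is retained. Let $J_\tau$ be $J$ with $w_g$ replaced by $B_gw_g$, and put $y^t=J_\tau^\ell x^{t-\ell}$. Then
$$y^t-x^t=\sum_{j=1}^\ell J_\tau^{j-1}(J_\tau-J)x^{t-j}.$$
Evaluated at $e$, this has one term for each edge $g$ at depth $j\le\ell$ in the branch of $e$. That term contains the centered factor $B_g-1$, and otherwise involves only the deletions between $g$ and $e$. The terms are therefore orthogonal.

Mass transport, Hölder's inequality and Proposition 6.1 give, uniformly in $\ell$,
$$
\mathbb E(y_e^t-x_e^t)^2\le\sum_{j\ge1}\tau(1-\tau)^{-j}\,\mathbb E\big[Z_j^+(e)\,(x_e^{t-j})^2\big]\le C\tau. \tag{13}
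$$

**Step 3: opposite messages are uncorrelated.** Fix $t\le-1$. On $G_k$, sample the deletions independently of the run. Apply the inequality of Lemma D.1 with $u=x^{t+1-\ell}$ and $u'=x^{t-\ell}$, which have norm at most 1 for large $k$. Note that $|\bar Q(y,y')|$ is at most $\frac Dn$ times the sum over colors of $|\sum\chi(y_i)|$, where $i$ runs over the tails of that color.

Let $k\to\infty$ and then $R\to\infty$. On a deleted edge $e=i\to j$, the entries $(\mathsf Mu)_i$ and $(\mathsf Mu')_j$ become $y_e^{t+1}$ and $y^t_{\bar e}$.

Let $I$ indicate that $e$ would be a test edge if it were deleted, so that $\mathbb P(I=0)\le C\tau$. There are asymptotically $d\tau/2$ deleted edges per node. We obtain
$$
\big|\mathbb E[I\,1_{\mathcal A}\,\chi(y_e^{t+1})\chi(y_{\bar e}^t)]\big|\le D\,\mathbb E\big|\mathbb E[I\chi(y^{t+1}_e)\mid T]\big|+\frac{2\tau}d.
$$
Let $\tau\to0$, using (13). Since $x^{t+1}_e$ is centered given $T$,
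$$
\big|\mathbb E[1_{\mathcal A}\,\chi(x_e^{t+1})\chi(x_{\bar e}^t)]\big|\le D\,\mathbb E|\chi(x_e^{t+1})-x_e^{t+1}|\le\mathbb E\big[(x_e^{t+1})^2;|x_e^{t+1}|>D\big].
$$
Now let $D\to\infty$. The events $\mathcal A$ are the atoms of a filtration that generates $T$. Hence
$$
\mathbb E[x_e^{t+1}x_{\bar e}^t\mid T]=0. \tag{14}
$$
By mass transport, this holds at every edge.

**Step 4: the variance decays.** Fix a node $i$ and condition on $T$. Put $z_j=w_{j\to i}x^t_{j\to i}$ and $\Sigma=\sum_{j\sim i}z_j$, so that $x^{t+1}_{i\to j}=\Sigma-z_j$.

By (14), $\mathbb E[\Sigma z_j\mid T]=\mathbb E[z_j^2\mid T]$ for each $j$. Summing over $j$ gives $\mathbb E[\Sigma^2\mid T]=\sum_j\mathbb E[z_j^2\mid T]$. Consequently
$$\mathbb E[(x_e^{t+1})^2\mid T]=\sum_{g\prec e}w_g^2\,\mathbb E[(x_g^t)^2\mid T].$$
Iterate this $r$ times, and apply mass transport and Hölder's inequality:
$$\mathbb E(x_e^0)^2\le\mathbb E\big[Z_r^+(e)\,(x_e^{-r})^2\big]\le C\kappa^r.$$
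So $x^0=0$ and $\alpha^0=0$, contradicting Step 1. ∎

## E Proofs of the Main Theorems

*Proof of Theorem 4.1.* Treat the nodes of degree at most $\Delta$ using $|f'|\le1$, and the other nodes using $|f|\le\beta$. With the degree moments, this shows that with high probability
$$\|F(H)-F(H')\|\le C\big(\Delta\|H-H'\|+1/\Delta\big)$$
for all states $H,H'$ and all $\Delta\ge1$. So $F$ has a modulus of continuity that does not depend on $n$.

Fix $\eta$ small enough for Proposition 7.1, with window length $\ell$. By Lemma 5.1, choose $t_1$ such that $\varepsilon_t<\eta/2$ for $t\ge t_1$. By continuity, there is $\zeta_0>0$ such that, with high probability, every $\zeta_0$-run with $\|H^0\|\le\zeta_0$ is within $\eta$ of $\hat H$ for $t_1\le t<t_1+\ell$.

If $\zeta$ is small, Proposition 7.1 and induction on $t$ keep the run within $\eta/2$ of $\hat H$ at all later times. No union bound over $t$ is needed, because the proposition covers all runs on a single event.

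Apply the proposition again with $\eta/2,\eta/4,\dots$, a finite number of times. For any $\eta'>0$, this gives $t_0$ and $\zeta$ such that $\|H^t-\hat H\|\le\eta'$ for all $t\ge t_0-1$. By (1),
$$\frac1n\sum_i|h_i^t-\hat h_i|\le C\eta'\qquad\text{for all }t\ge t_0.$$
Part 4 of Lemma 5.1 gives the first claim. The second follows from part 1, because $\pi$ has no atom at zero. ∎

*Proof of Theorem 4.2.* Write $\xi=\xi^\perp+u\mathbf 1/\sqrt n$ with $\xi^\perp\perp\mathbf 1$. Given $(G,s,\xi^\perp)$, the variable $u$ is Gaussian with variance $\lambda$. Put $K=\frac18\log(d\gamma/30)$. Let $\mathcal U$ be the set of values of $u$ for which the average of $|h_e^t|$ is at most $K$ for all $t\le3\log n$. It suffices to show that, with high probability, $\mathcal U$ has diameter at most $1/n$.

Suppose $u,u'\in\mathcal U$ and $u'-u>1/n$. Let $h$ and $h'$ be the corresponding messages, and put $\Delta^t=\sqrt n\,(h'^t-h^t)/(u'-u)$. Then $\Delta^1=1$, and $1\le\Delta_e^t\le1+2\beta n^{5/2}$ for $t\ge1$. Since $f'(h)\ge\gamma\exp(-2|h|)$,
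$$\Delta_e^{t+1}\ge\sum_{g\prec e}\gamma\exp(-2|h_g^t|-2|h_g'^t|)\,\Delta_g^t.$$

Successively remove nodes of degree below $d/5$. This removes fewer than $dn/5$ edges, so with high probability at least half of the edges remain. Each remaining directed edge has at least $d/10$ remaining predecessors.

The uniform law on the remaining directed edges is invariant under moving to a uniform remaining predecessor. As in Alon, Hoory and Linial (2002), Jensen's inequality then shows that each layer increases the average of $\log\Delta_e^t$ over these edges by at least
$$\log(d\gamma/10)-8K=\log3>1.$$
After $\lfloor3\log n\rfloor$ layers, this contradicts the upper bound on $\Delta^t$. ∎
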